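# THE SAMPLE COST OF PROBABILISTIC DIFFERENTIAL PRIVACY: A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much more data a statistical task can require under probabilistic differential privacy (PrDP) than under approximate differential privacy (ADP). The known conversion between the two notions bounds the overhead by $O(1/\varepsilon)$. We show that the correct exponent is $1/2$. Every task that is solvable under $(\varepsilon,\delta)$-ADP with $n$ records is solvable under $(\varepsilon,\delta)$-PrDP with $O(n/\sqrt\varepsilon)$ records. Some tasks require $n\,\varepsilon^{-1/2+o(1)}$ records, even when $\delta$ is negligible in $n$, so the two notions are polynomially separated. More generally, we find the trade-off between the size of the dataset and the penalties on $\varepsilon$ and $\delta$.

## 1. Introduction

Differential privacy [8] is most often used in its approximate form [6], which has two parameters, $\varepsilon$ and $\delta$. This guarantee is commonly explained by saying that the privacy loss exceeds $\varepsilon$ with probability at most $\delta$. The explanation actually describes a stronger property, *probabilistic differential privacy* [16]. The distinction between ADP and PrDP matters when privacy parameters have to be interpreted [14, 17], and PrDP continues to appear in work on the semantics of privacy [2, 19].

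For a fixed algorithm, the relationship is well understood. PrDP implies ADP with the same parameters. In the other direction, Zhao et al. [20] showed that $(\varepsilon,\delta)$-ADP implies $(\hat\varepsilon,\delta/(1-e^{\varepsilon-\hat\varepsilon}))$-PrDP for every $\hat\varepsilon>\varepsilon$; an earlier conversion of this kind is in [13]. Guingona, Kolesnikov, Nierwinski, and Schweitzer [9] proved that neither penalty can be dropped, and that a bounded multiplicative penalty on $\delta$ keeps $\hat\varepsilon$ away from zero.

These results do not say whether PrDP is harder to *achieve*. An analyst whose algorithm fails PrDP can design another one, or collect more data. Is there a task for which every PrDP algorithm needs substantially more data than the best ADP algorithm? If so, how much more?

We answer both questions. For $\varepsilon\le\hat\varepsilon\le1$ and $\delta\le\hat\delta<1$, put
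$$\rho=\max\Big\{1,\sqrt{\delta/(\hat\varepsilon\hat\delta)}\Big\}.$$

1. Every task that has an $(\varepsilon,\delta)$-ADP solution with $n$ records has an $(\hat\varepsilon,\hat\delta)$-PrDP solution with at most $180\rho n$ records.
2. For all small $\varepsilon$ and all $\delta\le\varepsilon^3$, a single task shows that this overhead is necessary up to a factor $\Xi=e^{O(\sqrt{\ln(1/\varepsilon)})}\ln(1/\delta)$, for all $\hat\varepsilon,\hat\delta$ with $\rho\ge\Xi$.

With no penalty on either parameter, $\rho=1/\sqrt\varepsilon$.

The best earlier general bound that we know of in this case is $O(1/\varepsilon)$. It is obtained by subsampling [1, 12] until $\delta$ has shrunk by a factor of order $\varepsilon$, and then applying the conversion of [20]. The amplification theorem of Bun et al. [3] can reduce $\delta$ much further, but it also pays a factor $1/\varepsilon$, and it squares the sample size. We know of no earlier unbounded lower bound on the overhead. Examples based on one pair of adjacent datasets cannot give one: by Kairouz, Oh, and Viswanath [11], every pair of distributions that satisfies the ADP inequalities is a post-processing of a pair that satisfies the PrDP inequalities with the same parameters.

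Our results concern the amount of data only. The general conversion is not computationally efficient, and the hard task is built for the purpose.

## 2. Background

All sets of records and outputs are countable. A dataset is a tuple $S\in X^n$, and two datasets are *adjacent* if they differ in at most one entry. For nonnegative summable functions $p,q$ on the same set, write
$$H_\varepsilon(p,q)=\sum\,(p-e^\varepsilon q)_+,\qquad T_\varepsilon(p,q)=\sum\,p\cdot\mathbf 1\{p>e^\varepsilon q\}.$$
Both quantities are nonincreasing in $\varepsilon$, and $H_\varepsilon$ is jointly convex.

**Definition 2.1.** Let $\mathcal M$ be a randomized algorithm with domain $X^n$ and range $B$, and let $p_S$ be the probability mass function of $\mathcal M(S)$. The algorithm is $(\varepsilon,\delta)$-*ADP* if $H_\varepsilon(p_S,p_{S'})\le\delta$ for all adjacent $S,S'$. It is $(\varepsilon,\delta)$-*PrDP* if $T_\varepsilon(p_S,p_{S'})\le\delta$ for all adjacent $S,S'$.

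These are equivalent to the definitions in [9]. Using the two-tailed form of PrDP would change $\delta$ by a factor of at most 2. Our notion of a task follows [3].

**Definition 2.2.** A *statistical task* consists of a family of distributions on $X$, a set $Y$ of answers, and a set of correct answers for each distribution in the family. An algorithm $\mathcal M:X^n\to B$ *solves* the task if there is a fixed map $\pi:B\to Y$ such that, for each $P$ in the family and $S\sim P^n$, the answer $\pi(\mathcal M(S))$ is correct with probability at least $2/3$. We write $n_{\rm ADP}(\varepsilon,\delta)$ and $n_{\rm PrDP}(\varepsilon,\delta)$ for the least $n\ge1$ at which the task has a solution with the indicated privacy.

The map $\pi$ lets an algorithm publish auxiliary information along with its answer, and privacy is required of everything it publishes. This convention makes no difference for ADP. It has to be stated for PrDP, which is not preserved by post-processing [15, 17]. Our upper bound uses auxiliary output, and our lower bound allows any.

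We will use the following known facts. The first is the conversion of [20], the second underlies group privacy, and the third is due to Crandall and Tartar [4].

**Lemma 2.3.** *Let $\alpha,\beta\ge0$.*

1. *If $\beta>0$, then $T_{\alpha+\beta}(p,q)\le H_\alpha(p,q)/(1-e^{-\beta})$.*
2. *$T_{\alpha+\beta}(p,p'')\le T_\alpha(p,p')+e^\alpha T_\beta(p',p'')$, and the same holds for $H$.*
3. *Let $R$ be a map on nonnegative summable functions that preserves order, preserves total mass, and commutes with multiplication by positive constants. Then $H_\alpha(Rp,Rq)\le H_\alpha(p,q)$.*

## 3. Results

This section states the results and explains the ideas behind them. Complete proofs are in Section 4.

Suppose we have $K$ candidate records for each of the $n$ inputs of an algorithm. We write such a dataset as $S=(S_{i,k})\in X^{n\times K}$. A *selection* $x\in[K]^n$ determines the dataset $S_x=(S_{i,x_i})_{i\le n}$. The upper bound rests on the following lemma.

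**Lemma 3.1.** *Let $0<\varepsilon\le1/10$, let $K\ge2$ be an integer, and let $\mathcal M:X^n\to B$ be $(\varepsilon,\delta)$-ADP. There is an algorithm $\widehat{\mathcal M}$ with domain $X^{n\times K}$ such that:*

1. *the last component of $\widehat{\mathcal M}(S)$ has the distribution of $\mathcal M(S_x)$ for a uniformly random selection $x$; and*
2. *$\widehat{\mathcal M}$ is $\Big(8\varepsilon,\ 5\delta+\dfrac{81\,\delta}{\varepsilon K^2}\Big)$-PrDP.*

The point is the factor $K^2$. Hiding a random selection makes small privacy losses about $K$ times smaller. Publishing it makes them $K$ times rarer, since only the selected records are at risk. Either choice alone saves one factor of $K$.

To save both, we run $\mathcal M$ on a hidden selection, move the selection by a random walk, and publish its final position. The walk moves only toward selections that are less likely given the output, so it equalizes likelihoods. It is a discrete relative of the total variation flow from image processing [18]. The speed of the walk is capped, which protects the records outside the published selection. The walk also uses up the quantity $H_\varepsilon$ at a rate proportional to the probability of a large likelihood ratio. At a random time that probability must therefore be small, which protects the records inside the selection.

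**Theorem 3.2.** *Let $0<\varepsilon\le\hat\varepsilon\le1$ and $0<\delta\le\hat\delta<1$, and let $\rho=\max\{1,(\delta/(\hat\varepsilon\hat\delta))^{1/2}\}$. For every statistical task,*
$$n_{\rm PrDP}(\hat\varepsilon,\hat\delta)\le180\,\rho\;n_{\rm ADP}(\varepsilon,\delta).$$
*On independent, identically distributed records, the answer of the new algorithm has exactly the same distribution as the answer of the original one.*

For the lower bound, we construct a subset of a discrete cube that is cheap to avoid under ADP and expensive to avoid under PrDP. Given an integer $D\ge2$ and a real number $\Lambda\ge2$, put
$$r=2^D,\qquad \eta=r^{-D},\qquad m=\lceil64\cdot4^D\ln(2\Lambda)\rceil .$$
Let $V$ be the vertex set of $m$ disjoint rooted trees, in which every internal vertex has $r^2$ children and all leaves have depth $D$. A vertex $v$ of depth $|v|$ has weight $w_v=r^{-|v|}$, so roots have weight $1$ and leaves have weight $\eta$. Give $\{\pm1\}^V$ the uniform measure and the metric $d(x,z)=\sum_{v:x_v\ne z_v}w_v$. Let $x^v$ be $x$ with coordinate $v$ flipped. For $\theta>0$ and a function $g\ge0$ on the cube, put
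$$b_v(g)=\mathbb E\big[g(x)\mathbf 1\{g(x)>e^\theta g(x^v)\}\big],\qquad
a_v=\begin{cases}r\theta w_v,&v\text{ internal},\\ \eta,&v\text{ a leaf}.\end{cases}$$

**Lemma 3.3.** *There are a nonempty set $Z\subseteq\{\pm1\}^V$ and a number $C_*\ge 1$, both depending only on $D$ and $\Lambda$, such that:*

1. *$\mathbb P(d(x,Z)\le\xi)\le2e^{2\xi}/\Lambda$ for all $\xi\ge0$; and*
2. *for all $0<\theta\le1/(4m)$ and all $g\ge0$,*
$$\mathbb E g\le2^{D+3}\Lambda\sum_{v\in V}a_vb_v(g)+C_*\,\mathbb E[g\mathbf 1_Z].$$

Think of $g$ as the likelihood of an output that is forbidden on $Z$. Part (1) lets an ADP algorithm reduce this likelihood gradually to zero near $Z$. Part (2) says that any way of doing so creates many likelihood ratios above $e^\theta$. The factor $\theta$ in $a_v$ produces the separation. It appears because the effect of a large ratio at an internal vertex can be measured through the children of that vertex. There it is at most $\theta$, unless a child also has a large ratio, in which case we descend again.

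**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/C$ and $0<\delta\le\varepsilon^3$, and put $\Xi=e^{C\sqrt{\ln(1/\varepsilon)}}\ln(1/\delta)$. There is a statistical task with finitely many records and answers such that $n_{\rm ADP}(\varepsilon,\delta)\le\varepsilon^{-4}\ln^2(1/\delta)$ and*
$$n_{\rm PrDP}(\hat\varepsilon,\hat\delta)\ge\frac{\rho}{\Xi}\;n_{\rm ADP}(\varepsilon,\delta)$$
*for all $\hat\varepsilon\in[\varepsilon,1]$ and $\hat\delta\in[\delta,1)$ with $\rho\ge\Xi$.*

The task is to output any one of many secrets that are shared among the records. For each secret, the data determine a point of the cube, and the secret can be recovered exactly when that point lies outside $Z$. We use the replicated secret sharing of Ito, Saito, and Nishizeki [10]. The ADP solution releases a secret when it can be decoded with a large margin, in the spirit of propose-test-release [7]. Lemma 3.3(2) then applies to every competing algorithm.

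The two theorems have the following consequences.

**Corollary 3.5.**

1. *Let $\varepsilon\to0$, with $\delta\le\varepsilon^3$ and $\ln(1/\delta)=\varepsilon^{-o(1)}$. Then, over all tasks solvable under $(\varepsilon,\delta)$-ADP,*
$$\sup\frac{n_{\rm PrDP}(\varepsilon,\delta)}{n_{\rm ADP}(\varepsilon,\delta)}=\varepsilon^{-1/2+o(1)}.$$
2. *Let $\varepsilon$ be sufficiently small and $\delta=e^{-\ln^2(1/\varepsilon)}$. For the task of Theorem 3.4, with $n=n_{\rm ADP}(\varepsilon,\delta)$, we have $\delta\le n^{-(\ln n)/25}$ and $n_{\rm PrDP}(\varepsilon,\delta)\ge n^{1.1}$.*
3. *Let $K\ge1$, $\hat\varepsilon\in[\varepsilon,1]$, and $\hat\delta\in[\delta,1)$. If the task of Theorem 3.4 has an $(\hat\varepsilon,\hat\delta)$-PrDP solution with at most $K\,n_{\rm ADP}(\varepsilon,\delta)$ records, then $\hat\varepsilon\hat\delta\ge\delta/(K\Xi)^2$.*

Part (2) places the separation in the usual regime of negligible $\delta$ [5]. Part (3) returns to the question of [9]. Without additional data, the penalty $\hat\delta\approx\delta/\hat\varepsilon$ of [20] is necessary up to a factor $\Xi^2$, even if the algorithm may be redesigned from scratch.

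## 4. Proofs

*Proof of Lemma 2.3.* For (1), where $p>e^{\alpha+\beta}q$ we have $p-e^\alpha q\ge(1-e^{-\beta})p$.

For (2), if $p>e^{\alpha+\beta}p''$, then either $p>e^\alpha p'$, or both $p\le e^\alpha p'$ and $p'>e^\beta p''$. The statement for $H$ follows from $p-e^{\alpha+\beta}p''=(p-e^\alpha p')+e^\alpha(p'-e^\beta p'')$.

For (3), put $\tilde q=e^\alpha q$. Then $(Rp-e^\alpha Rq)_+\le R(\max\{p,\tilde q\})-R\tilde q$, and the right side has total mass $H_\alpha(p,q)$. □

*Proof of Lemma 3.1.* Put $\gamma=1-e^{-\varepsilon}$ and $N=nK$. Note that $0.95\varepsilon\le\gamma\le\varepsilon$. For $a,b\ge0$, define
$$G(a,b)=\operatorname{median}\{(1-\gamma)b,\ a,\ b+\gamma a\}
=\begin{cases}\max\{a,(1-\gamma)b\},&a\le b,\\ \min\{a,b+\gamma a\},&a\ge b.\end{cases}$$
The function $G$ is nondecreasing in both variables, positively homogeneous, and 1-Lipschitz in $b$. It satisfies
$$G(a,b)+G(b,a)=a+b,\qquad -\gamma b\le G(a,b)-b\le\gamma a.\tag{1}$$

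Let $x^{i\to l}$ be the selection $x$ with its $i$th entry replaced by $l$. For $u:[K]^n\times B\to[0,\infty)$, put
$$R_iu(x,o)=\frac1K\sum_{l=1}^KG\big(u(x^{i\to l},o),\,u(x,o)\big).$$
By (1), $R_i$ preserves $\sum_xu(x,o)$ for each $o$. Hence it satisfies the hypotheses of Lemma 2.3(3). Given $S$, define probability mass functions
$$u_0(x,o)=K^{-n}\,\mathbb P(\mathcal M(S_x)=o),\qquad u_{t+1}=\frac1n\sum_{i=1}^nR_iu_t.$$
The algorithm $\widehat{\mathcal M}$ chooses $t$ uniformly from $\{0,\dots,N-1\}$, draws $(x,o)$ from $u_t$, and outputs $(t,x,o)$. The distribution of $o$ does not depend on $t$, which proves part (1) of the lemma.

Fix $i\in[n]$. Write $u^k$ for the restriction of $u$ to $x_i=k$, regarded as a function of $o$ and the other entries of $x$.

*Step 1: large ratios between restrictions are rare.* Let $W(a,c,b)=a\,\mathbf 1\{a>e^{2\varepsilon}b,\ b\le c\le a\}$. We claim that for all $a,b,c\ge0$,
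$$\big(G(c,a)-e^\varepsilon G(c,b)\big)_+\le(a-e^\varepsilon b)_+-\gamma W(a,c,b).\tag{2}$$
We always have
$$G(c,a)\le G(c,e^\varepsilon b)+(a-e^\varepsilon b)_+\le e^\varepsilon G(c,b)+(a-e^\varepsilon b)_+,$$
which settles the case $W=0$. If $W\ne0$, the right side of (2) equals $(1-\gamma)a-e^\varepsilon b>0$, and there are two cases.

- If $c\le(1-\gamma)a$, then $G(c,a)=(1-\gamma)a$ and $G(c,b)\ge b$, so (2) holds.
- If $c>(1-\gamma)a$, then $c>e^\varepsilon b$, so $G(c,a)=c$ and $G(c,b)=b+\gamma c$. Now (2) follows from $c-e^\varepsilon\gamma c\le(1-\gamma)a$.

For $j\ne i$, the map $R_j$ acts in the same way on each restriction $u^k$. By Lemma 2.3(3), it does not increase $H_\varepsilon(u^k,u^{k'})$. For $j=i$, we have $(R_iu)^k=\mathbb E_l\,G(u^l,u^k)$ with $l$ uniform in $[K]$, and (2) applies. By convexity,
$$H_\varepsilon(u_{t+1}^k,u_{t+1}^{k'})\le H_\varepsilon(u_t^k,u_t^{k'})-\frac\gamma n\,\mathbb E_l\sum W(u_t^k,u_t^l,u_t^{k'}).$$
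Since $\mathcal M$ is ADP, $H_\varepsilon(u_0^k,u_0^{k'})\le\delta/K$. Therefore, for all $k,k'$,
$$H_\varepsilon(u_t^k,u_t^{k'})\le\frac\delta K\ \text{ for every }t,\qquad
\mathbb E_t\,\mathbb E_l\sum W(u_t^k,u_t^l,u_t^{k'})\le\frac{\delta}{\gamma K^2}.\tag{3}$$

We now remove the condition on the middle argument of $W$. Let $l_1,l_2,l_3$ be independent and uniform in $[K]$, and consider a point where $u^k>e^{2\varepsilon}u^{k'}$. Sort the values $u^{l_1},u^{l_2},u^{l_3}$, and let $u^{l_s}$ be the middle one. Let $u^j$ be the maximum of $u^k$ and the top value, and let $u^{j'}$ be the minimum of $u^{k'}$ and the bottom value. Then $W(u^j,u^{l_s},u^{j'})\ge u^k$.

Thus $u^k\mathbf 1\{u^k>e^{2\varepsilon}u^{k'}\}$ is at most the sum of the 27 terms $W(u^j,u^{l_s},u^{j'})$ in which $s\in\{1,2,3\}$, the index $j$ is $k$ or one of the other two random indices, and $j'$ is $k'$ or one of those two. In each term, $l_s$ is uniform and independent of $(j,j')$. So (3) gives, for all $k,k'$,
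$$\mathbb E_t\,T_{2\varepsilon}(u_t^k,u_t^{k'})\le\frac{27\delta}{\gamma K^2}.\tag{4}$$

*Step 2: the changed record is not selected.* Let $S$ and $\bar S$ differ only in position $(i,k)$, and let $u_t$ and $\bar u_t$ be the corresponding sequences. Let $p_t$ and $\bar p_t$ be their restrictions to $\{x_i\ne k\}$, so that $p_0=\bar p_0$. On functions with this domain, define
$$R^\circ p(x,o)=\frac1N\Big(p(x,o)+\sum_{(j,l)\ne(i,k)}G\big(p(x^{j\to l},o),p(x,o)\big)\Big).$$
By (1), this map satisfies the hypotheses of Lemma 2.3(3), and $R^\circ p\ge e^{-\varepsilon}p$. Moreover,
$$p_{t+1}(x,o)=R^\circ p_t(x,o)+\frac1N\Big(G\big(u_t(x^{i\to k},o),p_t(x,o)\big)-p_t(x,o)\Big),$$
and likewise for $\bar p_{t+1}$. Put $f_t(x,o)=(u_t(x^{i\to k},o)-e^\varepsilon p_t(x,o))_+$. By (3), $\sum f_t\le\delta$. The bounds in (1) give
$$p_{t+1}\le\lambda_+R^\circ p_t+\frac\gamma Nf_t,\qquad \bar p_{t+1}\ge\lambda_-R^\circ\bar p_t,$$
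where $\lambda_+=1+\gamma e^{2\varepsilon}/N$ and $\lambda_-=1-\gamma e^\varepsilon/N$. With $\tau=\ln(\lambda_+/\lambda_-)$, Lemma 2.3(3) yields
$$H_{(t+1)\tau}(p_{t+1},\bar p_{t+1})\le\lambda_+H_{t\tau}(p_t,\bar p_t)+\frac{\gamma\delta}N.$$
Since $\varepsilon\le1/10$, we have $\lambda_+^N\le2$ and $N\tau\le\gamma e^{2\varepsilon}+\gamma e^\varepsilon/(1-\gamma e^\varepsilon)\le3\varepsilon$. Hence $H_{3\varepsilon}(p_t,\bar p_t)\le2\gamma\delta$ for all $t\le N$. By Lemma 2.3(1),
$$T_{4\varepsilon}(p_t,\bar p_t)\le2\delta.\tag{5}$$

*Step 3: the changed record is selected.* Choose any $l\ne k$. By Lemma 2.3(2),
$$T_{8\varepsilon}(u_t^k,\bar u_t^k)\le T_{2\varepsilon}(u_t^k,u_t^l)+e^{2\varepsilon}T_{4\varepsilon}(u_t^l,\bar u_t^l)+e^{6\varepsilon}T_{2\varepsilon}(\bar u_t^l,\bar u_t^k).$$
We bound the outer terms by (4) and the middle term by (5). Adding the contribution (5) of the selections with $x_i\ne k$, we get
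$$\mathbb E_t\,T_{8\varepsilon}(u_t,\bar u_t)\le2(1+e^{2\varepsilon})\delta+\frac{27(1+e^{6\varepsilon})\delta}{\gamma K^2}\le5\delta+\frac{81\delta}{\varepsilon K^2}.$$
The left side is $T_{8\varepsilon}$ of the two output distributions of $\widehat{\mathcal M}$. This proves part (2). □

*Proof of Theorem 3.2.* Let $\mathcal M$ be an $(\varepsilon,\delta)$-ADP solution with $n$ records. It is also $(\hat\varepsilon,\delta)$-ADP. We first improve the constants by ordinary subsampling. Let $\mathcal M'$ take $n$ blocks of 20 records, choose one record uniformly from each block, and publish only the output of $\mathcal M$ on the chosen records.

Suppose one record is changed. Fix an event and the choices in all the other blocks. Let $p$ and $p'$ be the probabilities of the event when the changed record is chosen, before and after the change. Let $p_0$ be its probability when that record is not chosen. Then $p\le e^{\hat\varepsilon}\min\{p_0,p'\}+\delta$, so
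$$\frac{p-p'}{20}\le\frac{e^{\hat\varepsilon}-1}{20}\cdot\frac{19p_0+p'}{20}+\frac\delta{20}.$$
Since $e^{\hat\varepsilon}-1\le2\hat\varepsilon$, the algorithm $\mathcal M'$ is $(\hat\varepsilon/10,\delta/20)$-ADP.

Apply Lemma 3.1 to $\mathcal M'$ with $K=\lceil8\rho\rceil$. The resulting algorithm uses $20Kn\le180\rho n$ records. It is PrDP with parameters $0.8\hat\varepsilon$ and
$$\frac\delta4+\frac{40.5\,\delta}{\hat\varepsilon K^2}\le\Big(\frac14+\frac{40.5}{64}\Big)\hat\delta\le\hat\delta.$$
If the records are drawn independently from $P$, the last component of its output is distributed as $\mathcal M(S)$ for $S\sim P^n$. □

*Proof of Lemma 3.3. Step 1: the set $Z$.* We attach a function $F_v$ to each vertex, using complex Riesz products to keep these functions bounded. For a leaf, let $F_v=x_v$. For an internal vertex, let
$$F_v=\frac{x_v}2\operatorname{Im}\prod_{c\text{ child of }v}\Big(1+\frac{\mathrm iF_c}r\Big).$$
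The function $F_v$ depends only on the subtree of $v$, and it has mean zero. By induction, every subproduct has modulus at most $(1+r^{-2})^{r^2/2}<2$, and $|F_v|\le1$. We record three properties.

(a) Ordering the children and telescoping the product gives
$$x_vF_v=\frac1r\sum_cF_c\Gamma_c,\qquad \Gamma_c=\frac12\operatorname{Re}\prod_{c'<c}\Big(1+\frac{\mathrm iF_{c'}}r\Big).$$
Here $|\Gamma_c|\le1$, and $\Gamma_c$ does not depend on the subtree of $c$.

(b) The function $F_v$ is affine in each $F_c$, with slope at most $1/r$ in absolute value. So flipping a coordinate $x_u$ changes the function at the root of its tree by at most $2w_u$.

(c) The products of the $F_c$ over distinct sets of children are orthogonal. Keeping only the linear terms gives $\mathbb EF_v^2\ge\frac14\mathbb EF_c^2$. So the function at a root has second moment at least $4^{-D}$.

Let $F^{(1)},\dots,F^{(m)}$ be the functions at the roots. The products $L_j=\prod_{i\le j}(1+F^{(i)}/2)$ form a positive martingale with $L_0=1$. Put
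$$Z=\Big\{x:\ \max_{j\le m}L_j(x)\ge\Lambda\ \text{ or }\ L_m(x)\ge\tfrac14\Big\}.$$
This set is nonempty because $\mathbb EL_m=1$.

By (b), $|\ln L_j(x)-\ln L_j(z)|\le2d(x,z)$. So if $d(x,Z)\le\xi$, then either $\max_jL_j(x)\ge e^{-2\xi}\Lambda$ or $L_m(x)\ge e^{-2\xi}/4$. The first event has probability at most $e^{2\xi}/\Lambda$, by Doob's maximal inequality. For the second, we use $\sqrt{1+t}\le1+t/2-t^2/16$ for $|t|\le1/2$. Together with (c), this gives
$$\mathbb E\sqrt{L_m}\le(1-4^{-D}/64)^m\le\frac1{2\Lambda}.$$
By Markov's inequality, the second event has probability at most $e^\xi/\Lambda$. This proves part (1).

*Step 2: one tree.* Consider the coordinates of one tree, with root function $F$. We claim that every $g\ge0$ on these coordinates satisfies
$$|\mathbb E[gF]|\le4\theta\,\mathbb Eg+2^{D+2}\sum_va_vb_v(g),\tag{6}$$
where the sum is over that tree.

Write $\partial_vf=\frac12(f|_{x_v=1}-f|_{x_v=-1})$ and $\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-\theta)_+$. First let $\varphi$ be a function with values in $[0,1]$, and put $\beta_v=\mathbb P(|\partial_v\varphi|>\theta)$. Working down from the root, define
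$$f_v=\operatorname{soft}(\partial_vf_v^-),$$
where $f_v^-=\varphi$ if $v$ is the root, and $f_v^-=f_{\operatorname{parent}(v)}$ otherwise. All these functions are bounded by 1 in absolute value.

The function $\operatorname{soft}$ is 1-Lipschitz. So for $c\ne v$, the value $|\partial_cf_v(x)|$ is at most the larger of $|\partial_cf_v^-(x)|$ and $|\partial_cf_v^-(x^v)|$. We apply this to the ancestors of a vertex $c$ in turn. If $f_c(x)\neq0$, then $|\partial_c\varphi|>\theta$ at one of the $2^{|c|}$ points that agree with $x$ outside the strict ancestors of $c$. Therefore
$$\mathbb P(f_c\ne0)\le2^{|c|}\beta_c.\tag{7}$$

Let $\mathbb E_v$ denote averaging over the coordinates in the subtree of $v$, and put $J_v=\mathbb E\,|\mathbb E_v[f_v^-F_v]|$. Since $x_vF_v$ does not depend on $x_v$,
$$\mathbb E_v[f_v^-F_v]=\mathbb E_v[(\partial_vf_v^-)\,x_vF_v].$$
The difference $\partial_vf_v^--f_v$ is at most $\theta$ in absolute value, and it is nonzero with probability at most $2\mathbb P(f_v^-\ne0)$. Replacing $\partial_vf_v^-$ by $f_v$ and using (a), we obtain
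$$J_v\le2\theta\,\mathbb P(f_v^-\ne0)+
\begin{cases}\frac1r\sum_{c\text{ child of }v}J_c,&v\text{ internal},\\[2pt] \mathbb P(f_v\ne0),&v\text{ a leaf}.\end{cases}$$
Expand this recursion from the root. Each vertex $v$ receives the weight $w_v$, and the children of an internal vertex $v$ have total weight $rw_v$. By (7),
$$\begin{aligned}|\mathbb E[\varphi F]|&\le2\theta\,\mathbb P(\varphi\ne0)+\sum_{v\text{ internal}}2r\theta w_v\,\mathbb P(f_v\ne0)+\sum_{v\text{ leaf}}\eta\,\mathbb P(f_v\ne0)\\
&\le2\theta\,\mathbb P(\varphi\ne0)+2^D\sum_va_v\beta_v.\end{aligned}\tag{8}$$

For $\lambda>0$, let $\varphi_\lambda=(1-\lambda/g)_+$, with value 0 where $g=0$. Then $g=2\int_0^\infty\varphi_\lambda\,d\lambda$ and $\int_0^\infty\mathbb P(\varphi_\lambda\ne0)\,d\lambda=\mathbb Eg$. The function $\varphi_\lambda$ is a 1-Lipschitz function of $\ln g$. So if $|\partial_v\varphi_\lambda(x)|>\theta$, then the larger of $g(x)$ and $g(x^v)$ exceeds both $\lambda$ and $e^\theta$ times the smaller. Hence
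$$\int_0^\infty\mathbb P(|\partial_v\varphi_\lambda|>\theta)\,d\lambda\le2b_v(g).$$
Applying (8) to $\varphi_\lambda$ and integrating proves (6).

*Step 3: all the trees.* Suppose first that $g$ vanishes on $Z$. We have $\mathbb E[gL_j]-\mathbb E[gL_{j-1}]=\frac12\mathbb E[gL_{j-1}F^{(j)}]$. Fix the coordinates outside the $j$th tree. This fixes $L_{j-1}$, and if $L_{j-1}\ge\Lambda$, then $g$ vanishes for all values of the remaining coordinates. Applying (6) and averaging over the fixed coordinates gives
$$\mathbb E[gL_j]\ge(1-2\theta)\,\mathbb E[gL_{j-1}]-2^{D+1}\Lambda\sum_{v\in\text{tree }j}a_vb_v(g).$$
Since $(1-2\theta)^m\ge1/2$, and $L_m<1/4$ outside $Z$, it follows that
$$\tfrac14\mathbb Eg\ge\mathbb E[gL_m]\ge\tfrac12\mathbb Eg-2^{D+1}\Lambda\sum_{v\in V}a_vb_v(g).$$
This is part (2) for such $g$.

For general $g$, apply this case to $g\mathbf 1_{Z^c}$. Note that $b_v(g\mathbf 1_{Z^c})\le b_v(g)+e^\theta\mathbb E[g\mathbf 1_Z]$. Since $e^\theta\le2$ and $a_v\le r$, we may take $C_*=1+2^{D+4}\Lambda r|V|$. □

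*Proof of Theorem 3.4.* All implied constants are absolute, and $\varepsilon$ is assumed to be sufficiently small. For $D\ge2$ and $\eta=2^{-D^2}$, put $h=\ln(1+1/\eta)\le D^2$ and $\alpha=(54+2h)\eta$. Choose the least $D\ge2$ for which $20\alpha\le\varepsilon$, and put
$$\Lambda=48e^{10}h\eta^2/\delta.$$
Then $D=\sqrt{\log_2(1/\varepsilon)}+O(1)$ and $2^{-O(D)}\varepsilon\le\eta\le\varepsilon$. Since $\delta\le\varepsilon^3$, we have $1000\le\Lambda\le1/\delta$, and so $m\le2^{O(D)}\ln(1/\delta)$. Take $Z$ and $C_*$ from Lemma 3.3, and let $Q=\lceil4C_*\rceil$.

*Step 1: the task.* Define integers $U_v=w_v/\eta^2$ for internal vertices and $U_v=1$ for leaves. Note that $w_v/U_v\le\eta$ for all $v$. The set of *cells* is
$$\Omega=\{(v,i):v\in V,\ i\in[U_v]\},\qquad|\Omega|\le2m\eta^{-3}.$$
A *label* $y=(i_v,\sigma_v)_{v\in V}$ specifies an index $i_v\in[U_v]$ and a sign $\sigma_v$ for every vertex. Let $I$ be the set of labels. An *entry* is a function $I\times Z\to\{0,\dots,Q\}$, and a *table* assigns an entry to every cell.

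Let $t\in\{\pm1\}^\Omega$, and let $s=(s_y)_{y\in I}$ be a list of *secrets* $s_y\in[Q]^Z$. Define $x(y,t)\in\{\pm1\}^V$ by $x(y,t)_v=\sigma_vt_{(v,i_v)}$. The *honest table* $A_{t,s}$ is given by
$$A_{t,s}(v,i)(y,z)=\begin{cases}s_y(z),&\text{if }i_v=i\text{ and }x(y,t)_v\ne z_v,\\0,&\text{otherwise.}\end{cases}$$
The entry in a cell $\omega$ depends on $t$ only through $t_\omega$. The symbol $s_y(z)$ is stored somewhere in the table if and only if $x(y,t)\ne z$.

A record is a pair consisting of a cell and an entry. The distributions of the task are those of $(\omega,A_{t,s}(\omega))$ for uniform $\omega\in\Omega$. The correct answers are the pairs $(y,s_y)$ with $x(y,t)\notin Z$. These pairs can be read from the table, so they are determined by the distribution.

*Step 2: an ADP solution.* We first define an algorithm on arbitrary tables $A$. For $y\in I$ and $z\in Z$, call $A(v,i_v)(y,z)$ the *vote* of $v$. For $\kappa\in[Q]^Z$, define the margin
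$$\mu_A(y,\kappa)=\min_{z\in Z}\Big(\sum_{v:\ \text{vote}=\kappa(z)}w_v-\sum_{v:\ \text{vote}\notin\{0,\kappa(z)\}}w_v\Big).$$
For each $y$, at most one $\kappa$ has a positive margin. Changing the cell $(v,i)$ affects only the labels with $i_v=i$, and it changes their margins by at most $2w_v$. In an honest table, the margin of $(y,s_y)$ is $d(x(y,t),Z)$.

Let $\psi(\mu)=\eta(e^{h\min\{1,\mu_+\}}-1)$. This function is nondecreasing, vanishes for $\mu\le0$, and equals 1 for $\mu\ge1$. Let $\nu(A)$ be the least number of cells in which $A$ differs from an honest table. The algorithm outputs $(y,\kappa)$ with probability
$$p_A(y,\kappa)=\frac{0.9}{|I|}\,e^{-54\eta\nu(A)}\,\psi(\mu_A(y,\kappa)).$$
With the remaining probability, which is at least $0.1$, it outputs $\bot$.

Let $A$ and $A'$ differ only in the cell $(v,i)$. Since $\nu(A')\le\nu(A)+1$,
$$H_\alpha(p_A,p_{A'})\le\frac{e^{-54\eta\nu(A)}}{|I|}\sum_{y,\kappa}\Big(\psi(\mu_A(y,\kappa))-e^{2h\eta}\psi(\mu_{A'}(y,\kappa))\Big)_+.\tag{9}$$
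Each summand is at most $4h\eta^2U_v$. If $v$ is internal, this holds because $\psi$ is $2h$-Lipschitz. If $v$ is a leaf, it holds because $\ln(\psi+\eta)$ is $h$-Lipschitz, which bounds the summand by $\eta(e^{2h\eta}-1)\le4h\eta^2$.

A summand is nonzero only if $i_v=i$, $\mu_A(y,\kappa)>0$, and $\mu_{A'}(y,\kappa)<1$. In particular, each label contributes at most one nonzero summand. Let $A_{t,s}$ be an honest table nearest to $A$. A contributing label has $\mu_A(y,s_y)<3$, since otherwise $\kappa=s_y$ and $\mu_{A'}(y,\kappa)\ge1$. Let $E(y)$ be the total weight of the vertices $u$ for which $A$ and $A_{t,s}$ differ in the cell $(u,i_u)$. A contributing label then satisfies
$$d(x(y,t),Z)\le3+2E(y).\tag{10}$$

Choose $y$ uniformly subject to $i_v=i$. Because of the random signs, $x(y,t)$ is uniform and independent of $E(y)$. Let $\nu_u$ be the number of cells $(u,\cdot)$ in which $A$ and $A_{t,s}$ differ. We use Lemma 3.3(1) and the bound $e^{4w}-1\le54w$ for $0\le w\le1$. The probability of (10) is at most
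$$\frac{2e^6}\Lambda\,\mathbb Ee^{4E(y)}\le\frac{2e^{10}}\Lambda\prod_{u\ne v}\Big(1+\frac{54w_u\nu_u}{U_u}\Big)\le\frac{2e^{10}}\Lambda e^{54\eta\nu(A)}.$$
A fraction $1/U_v$ of all labels have $i_v=i$. So (9) gives
$$H_\alpha(p_A,p_{A'})\le8e^{10}h\eta^2/\Lambda=\delta/6.$$

The same bound holds with $A$ and $A'$ exchanged. Hence the two probabilities of $\bot$ differ by at most $e^\alpha-1+\delta/6$. Both are at least $0.1$, and $1+10(e^\alpha-1)\le e^{10\alpha}$. Thus the algorithm on tables is $(10\alpha,\delta/3)$-ADP.

Now take $n=\lceil|\Omega|\ln(20|\Omega|)\rceil$ records. Fill each cell from the first record that names it, use the zero entry if there is no such record, and run the algorithm on the resulting table. Changing one record changes at most two cells. By Lemma 2.3(2) and $20\alpha\le\varepsilon$, this algorithm is $(\varepsilon,\delta)$-ADP.

On a distribution of the task, every cell is seen with probability at least $0.95$. By Lemma 3.3(1), the answer is correct with probability at least $0.95\cdot0.9\,(1-2e^2/\Lambda)>2/3$. Therefore
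$$n_{\rm ADP}(\varepsilon,\delta)\le n\le\varepsilon^{-4}\ln^2(1/\delta).$$

*Step 3: every PrDP solution needs more records.* Suppose an $(\hat\varepsilon,\hat\delta)$-PrDP algorithm solves the task with $N$ records and decoding map $\pi$. Put
$$k=\big\lceil6N/|\Omega|+\log_2(6|\Omega|)\big\rceil,\qquad\theta=k\hat\varepsilon.$$
We claim that
$$\frac{k^2\hat\varepsilon\hat\delta}{\delta}\ge\frac1{2^{O(D)}\ln(1/\delta)}.\tag{11}$$
The left side is at least $\theta$, so (11) holds if $\theta>1/(4m)$. Assume from now on that $\theta\le1/(4m)$.

Choose $t$ and $s$ uniformly. The cells $\omega_1,\dots,\omega_N$ of the sampled records are independent of $(t,s)$. A given cell occurs at least $k$ times with probability at most $(eN/(k|\Omega|))^k\le2^{-k}\le1/(6|\Omega|)$. So we can fix a sequence of cells in which no cell occurs more than $k$ times, and for which the probability of success, averaged over $(t,s)$, is at least $1/2$.

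Let $q_{t,s}$ be the output distribution on the dataset $(\omega_j,A_{t,s}(\omega_j))_{j\le N}$. Flipping one bit $t_\omega$ changes at most $k$ records. Writing $t^\omega$ for the result, Lemma 2.3(2) gives
$$T_\theta(q_{t,s},q_{t^\omega,s})\le ke^\theta\hat\delta\le2k\hat\delta.\tag{12}$$

Fix $s$ and an output $o$ with $\pi(o)=(y,s_y)$ for some label $y$. Fix also the bits of $t$ outside the cells $(v,i_v)$ of that label. Then $q_{t,s}(o)$ is a nonnegative function of $x(y,t)\in\{\pm1\}^V$, and we apply Lemma 3.3(2) to it. We average over the fixed bits, sum over all such outputs $o$, and average over $s$. The three terms of the resulting inequality are bounded as follows.

- The left side is at least the probability of success, hence at least $1/2$.
- For a given $v$, group the outputs according to the index $i_v$ of their label. By (12), each of the $U_v$ groups contributes at most $2k\hat\delta$ to the terms $b_v$.
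- The last term is $C_*$ times the probability that the answer is a pair $(y,s_y)$ with $z=x(y,t)\in Z$. For such $y$ and $t$, the dataset does not depend on the uniformly random symbol $s_y(z)$. So this probability is at most $1/Q$, and the term is at most $1/4$.

It follows that
$$\frac14\le2^{D+4}\Lambda k\hat\delta\sum_{v\in V}a_vU_v.$$
Each level of each tree satisfies $\sum w_v^2=1$, and each tree has $\eta^{-2}$ leaves. Since $\eta\le\varepsilon\le\theta$,
$$\sum_{v\in V}a_vU_v=m\eta^{-2}(rD\theta+\eta)\le2m\eta^{-2}rD\theta.$$
Substituting the values of $\Lambda$ and $\theta$, we obtain
$$\frac14\le48e^{10}\,2^{D+5}\,h\,m\,r\,D\cdot\frac{k^2\hat\varepsilon\hat\delta}\delta,$$
which proves (11).

Finally, $k=O((1+N/n)\ln|\Omega|)$ and
$$\ln|\Omega|=O\big(D^2+\ln\ln(1/\delta)\big)\le2^{O(D)}\sqrt{\ln(1/\delta)}.$$
Suppose $\rho\ge\Xi$. Then $\rho^2=\delta/(\hat\varepsilon\hat\delta)$. If $C$ is large enough, (11) gives $1+N/n\ge2\rho/\Xi$, and hence $N\ge(\rho/\Xi)\,n$. Since $n\ge n_{\rm ADP}(\varepsilon,\delta)$, the theorem follows. □

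*Proof of Corollary 3.5.* For (1), take $\hat\varepsilon=\varepsilon$ and $\hat\delta=\delta$ in Theorems 3.2 and 3.4. Then $\rho=\varepsilon^{-1/2}$ and $\Xi=\varepsilon^{-o(1)}$.

For (2), we have $n\le\varepsilon^{-4.5}$ when $\varepsilon$ is small. This gives the bound on $\delta$, and also $\rho/\Xi\ge\varepsilon^{-0.45}\ge n^{0.1}$.

For (3), either $\rho<\Xi$, or Theorem 3.4 gives $K\ge\rho/\Xi$. In both cases $\rho\le K\Xi$. □
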